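# Free time and unbounded Lipschitz rank: a sharp calmness threshold

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — The free-time necessary conditions of Loewen, Clarke and Vinter assume that the Lipschitz rank $k_F(t)$ of the dynamics is essentially bounded near the optimal end-times. We determine how far this can be relaxed, keeping the velocities bounded near the end-times and the state constraint inactive at the free ones. When both end-times are free, the conditions can fail for any monotone rate of blow-up of $k_F$, however slow. Calmness of the value function restores them: for $k_F\in L^r$, $1\le r<\infty$, Hölder calmness of order $\alpha\in(0,1]$ guarantees the conditions if and only if $\alpha r\ge1$. Sufficiency is proved for nonconvex inclusions, in Euler–Lagrange form. The counterexamples are differential equations in $\mathbb R^3$ with a nonconvex endpoint set, and they violate even the convexified Hamiltonian form.

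*Key words:* Differential inclusions, free time, essential values, calmness, counterexamples.

## I. INTRODUCTION

Suppose that a cost $l(a,x(a),b,x(b))$ is to be minimized over the intervals $[a,b]$ and arcs $x$ for which

$$\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (a,x(a),b,x(b))\in S. \tag{1.1}$$

The set $S$ is closed, and $F$ is measurable in $t$ and Lipschitz of rank $k_F(t)$ in $x$. If $S$ prescribes both times, the theory of necessary conditions asks only that $k_F$ be integrable. If it does not, one wants two further relations, which tie the time components $h_0,h_1$ of the transversality condition to the Hamiltonian $H(t,x,p)=\max\{\langle p,v\rangle:v\in F(t,x)\}$. Loewen, Clarke and Vinter [9] (see also [7]) obtained these in terms of essential values. For a solution $(\bar a,\bar b,\bar x)$ with adjoint arc $p$, they read

$$h_0\in\operatorname{co}\operatorname*{ess}_{t\to\bar a}H(t,\bar x(\bar a),p(\bar a)),\qquad h_1\in\operatorname{co}\operatorname*{ess}_{t\to\bar b}H(t,\bar x(\bar b),p(\bar b)), \tag{1.2}$$

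where $\operatorname{co}\operatorname{ess}$ is the interval between the essential lower and upper limits.

The theorem in [9] requires both the velocities and $k_F$ to be essentially bounded near $\bar a$ and $\bar b$. The first requirement is natural, since otherwise the sets in (1.2) may be empty. The second leaves no trace in (1.2), where the state is frozen. It enters the proof through a Filippov estimate and a closure property of essential values, and one might take it for a by-product of the method.

Later work has refined the conclusions. Euler–Lagrange conditions with limiting normals were obtained for nonconvex inclusions in [13] and [11], and Bettiol and Vinter [3, Ch. 9] replaced the sets in (1.2) by the smaller sub- and super-essential values. A bound on the Lipschitz rank near the end-time reappears, for example, in [4]. On the other hand, the recent preprint [2] on sweeping processes states free-time conditions with a merely integrable rank.

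We show that integrability is not enough, and we identify what can be traded for boundedness. Let $\Delta(s)$ be the largest saving in cost available when the endpoint constraint may be missed by a distance $s$. Suppose that $k_F$ is at most $\kappa(s)$ at distance $s$ from an end-time, with $\kappa$ nonincreasing and integrable, and that $\Delta=O(w)$ for a concave modulus $w$. Under the hypotheses of Section II, the conditions with limiting normals hold for all such problems exactly when

$$\liminf_{s\to0}\ \kappa(s)\,w(s)=0. \tag{1.3}$$

If $\kappa w\to\infty$, the weaker conclusions of [9] can fail as well. The same examples show that [2, Thm. 2.1], as stated, needs an additional hypothesis when both end-times are free.

The reason for (1.3) is as follows. Freeze the state argument of $F$ at those times near an end-time where $k_F>R$. Displacements much smaller than $1/R$ then hardly affect the Hamiltonian, so that in the absence of multipliers the frozen problem admits a saving of order $1/R$. Restoring the true dynamics moves the endpoint by about the measure of $\{k_F>R\}$. Condition (1.3) says that so small an error cannot account for so large a saving.

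The examples exploit a topological obstruction to removing this error. They use a Lipschitz version of the classical multifunction with no continuous selection whose values are circular arcs (see [1, Ch. 1]). The closest precedent is Bressan's example [5] of two sets which meet at a single point although a Clarke cone to one and a Boltyanskii cone to the other are strongly transversal. Sussmann [10] deduced from it that the maximum principle with Clarke normals can fail for non-Lipschitz dynamics. Our dynamics are smooth in $x$ with integrable Lipschitz rank, so the fixed-time theory applies to them, and only the free-time conditions fail. The positive result combines Clarke's use of Ekeland's principle [6] and the end-time variations of [9] with a continuation argument.

### Notation and Tools

We write $B$ for the closed unit ball, $N_C$ for the limiting normal cone to $C$, and $\partial$ for the limiting subdifferential. Their standard calculus [11] is used freely. If $f$ is measurable and essentially bounded near $\tau$, and $\Lambda$ is an indefinite integral of $f$, the sub- and super-essential values of [3] are

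$$\operatorname*{sub\text{-}ess}_{t\to\tau}f=\partial\Lambda(\tau),\qquad \operatorname*{super\text{-}ess}_{t\to\tau}f=-\partial(-\Lambda)(\tau).$$

Both are nonempty subsets of $\operatorname{co}\operatorname{ess}_{t\to\tau}f$.

Ekeland's principle [8] is used in the following form. If $f$ is continuous and bounded below on a complete metric space, then for each point $u$ and each $\varepsilon>0$ there is a point $v$ such that $f(v)+\varepsilon d(u,v)\le f(u)$ and $f(v')+\varepsilon d(v',v)>f(v)$ for all $v'\ne v$.

The *defect* of an arc $y$ for a multifunction $G$ is $\int\operatorname{dist}(\dot y(t),G(t,y(t)))\,dt$. The first lemma is Filippov's theorem [11, Thm. 2.4.3].

LEMMA 1.1. — *Let $y$ be an arc on a compact interval $I$, with defect at most $\varrho$ for $G$. Suppose that, on a tube of radius greater than $2\varrho$ about $y$, $G$ has nonempty compact values, is measurable in $t$, and is Lipschitz of rank $k(t)$ in $x$, where $\int_Ik\le\log2$. Then some $G$-trajectory $x$ agrees with $y$ at a prescribed end of $I$ and satisfies $\int_I|\dot x-\dot y|\le2\varrho$.*

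LEMMA 1.2. — *Let $\Lambda$ be Lipschitz near $\tau\in\mathbb R$. Suppose that $t_i\to\tau$, $0<\varepsilon_i\to0$, and*

$$\liminf_{\theta\to0}\frac{\Lambda(t_i+\theta)-\Lambda(t_i)-h\theta}{|\theta|}\ge-\varepsilon_i .$$

*Then $h\in\partial\Lambda(\tau)$.*

*Proof.* — The function $\Lambda(t)-ht+2\varepsilon_i|t-t_i|$ has a local minimum at $t_i$. The sum rule gives $h\in\partial\Lambda(t_i)+2\varepsilon_iB$, and $\partial\Lambda$ has closed graph. ////

## II. STATEMENT OF THE MAIN RESULTS

Fix a triple $\bar\pi=(\bar a,\bar b,\bar x)$ and a number $\omega\in(0,(\bar b-\bar a)/2)$. Arcs are continued as constants outside their intervals of definition. A *process* is a triple $\pi=(a,b,x)$ in which $x:[a,b]\to\mathbb R^n$ is an $F$-trajectory and $|a-\bar a|$, $|b-\bar b|$, $\|x-\bar x\|_\infty$ are all less than $\omega$. It is *viable* if $g(t,x(t))\le0$ for all $t\in J\cap[a,b]$. Put $e(\pi)=(a,x(a),b,x(b))$ and $\bar e=e(\bar\pi)$. The problem is that of [9]:

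$$\min\{\,l(e(\pi)):\ \pi\text{ a viable process},\ e(\pi)\in S\,\}. \tag{P}$$

An end-time $\tau\in\{\bar a,\bar b\}$ is *fixed* if the corresponding coordinate equals $\tau$ throughout $S$, and *free* otherwise. The data $F$ and $g$ are defined for $\bar a-\omega<t<\bar b+\omega$ and $|x-\bar x(t)|<\omega$. We assume the following.

(H1) $l$ is Lipschitz of rank $K_l$, and $S$ is closed.

(H2) $g$ is continuous, and Lipschitz of rank $K_g$ in $x$. The set $J$ is closed.

(H3) $F$ is measurable in $t$ and has nonempty compact values, not necessarily convex.

(H4) $F(t,x)\subseteq\varphi_F(t)B$, where $\varphi_F$ is integrable and is at most a constant $M\ge1$ within distance $\omega$ of $\bar a$ and $\bar b$.

(H5) $F(t,\cdot)$ is Lipschitz of rank $k_F(t)$, where $k_F$ is integrable.

(H6) $\bar\pi$ solves (P), and $g(\tau,\bar x(\tau))<0$ at each free end-time $\tau$.

These are the hypotheses of [9] without convexity and without the bound on $k_F$. As in [9], $\partial_x^+g(t,x)$ is the convex hull of all limits of vectors $\gamma_i\in\partial_xg(t_i,x_i)$, where $(t_i,x_i)\to(t,x)$ and $g(t_i,x_i)>0$.

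Consider numbers $\lambda\ge0$, $h_0$, $h_1$, an arc $p$, a nonnegative measure $\mu$ on $[\bar a,\bar b]$, and a $\mu$-integrable function $\gamma$. Put $q(t)=p(t)+\int_{[\bar a,t)}\gamma\,d\mu$, the integral being over $[\bar a,\bar b]$ when $t=\bar b$. These objects form a *multiplier set* if $\lambda+\|p\|_\infty+\|\mu\|>0$ and

$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}, \tag{2.1}$$

$$\langle q(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),q(t))\quad\text{a.e.}, \tag{2.2}$$

$$(-h_0,p(\bar a),h_1,-q(\bar b))\in\lambda\,\partial l(\bar e)+N_S(\bar e), \tag{2.3}$$

$$h_0\in\operatorname*{sub\text{-}ess}_{t\to\bar a}H(t,\bar x(\bar a),p(\bar a)),\qquad h_1\in\operatorname*{super\text{-}ess}_{t\to\bar b}H(t,\bar x(\bar b),q(\bar b)), \tag{2.4}$$

$$\gamma(t)\in\partial_x^+g(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad \operatorname{Supp}\mu\subseteq\{t\in J:\partial_x^+g(t,\bar x(t))\ne\varnothing\}. \tag{2.5}$$

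A *convexified multiplier set* is defined by three changes. Conditions (2.1) and (2.2) become $(-\dot p,\dot{\bar x})\in\operatorname{co}\partial H(t,\bar x,q)$ a.e. The sets $\partial l$ and $N_S$ become their closed convex hulls. Both operations in (2.4) become $\operatorname{co}\operatorname{ess}$. Theorem 2.1 of [9] provides a set of this kind. When $F$ has convex values, every multiplier set is a convexified one [11, Thm. 7.6.5].

Our criterion involves two functions. The first is

$$\Delta(s)=\sup\{\,l(\bar e)-l(e(\pi)):\ \pi\text{ a viable process},\ d_S(e(\pi))\le s\,\}.$$

It measures how far the value of (P) can drop when $S$ is translated by at most $s$. It is nondecreasing, and $\Delta(0)=0$. We call (P) *calm of order $\alpha$* if $\Delta(s)=O(s^\alpha)$ as $s\to0$. The second is

$$m_\tau(R)=\operatorname{meas}\{t:|t-\tau|\le1/R,\ k_F(t)>R\}$$

for a free end-time $\tau$. For a fixed one we put $m_\tau\equiv0$.

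THEOREM 2.1. — *Assume* (H1)–(H6). *Suppose that, for at least one of $\tau=\bar a$ and $\tau=\bar b$,*

$$\liminf_{R\to\infty}\ R\,\Delta\big(4M\,m_\tau(R)\big)=0. \tag{2.6}$$

*Then $\bar\pi$ has a multiplier set.*

Now let $\kappa:(0,1]\to[1,\infty)$ be nonincreasing and integrable. Let $w:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $w(s)=0$ exactly when $s=0$. Denote by $\mathcal P(\kappa,w)$ the class of problems which obey (H1)–(H6), have $k_F(t)\le\kappa(|t-\tau|)$ a.e. near each end-time $\tau$, and have $\Delta(s)=O(w(s))$ as $s\to0$.

THEOREM 2.2. — (a) *If $\liminf_{s\to0}\kappa(s)w(s)=0$, every problem in $\mathcal P(\kappa,w)$ has a multiplier set.*

(b) *If $\liminf_{s\to0}\kappa(s)w(s)>0$, some problem in $\mathcal P(\kappa,w)$ has none.*

(c) *If $\kappa(s)w(s)\to\infty$ as $s\to0$, some problem in $\mathcal P(\kappa,w)$ has no convexified multiplier set.*

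*In* (b) *and* (c) *one can take $n=3$, $l$ linear, $g\equiv-1$, both end-times free, and $F$ single-valued, bounded, and smooth in $x$.*

COROLLARY 2.3. — *The following statements concern problems obeying* (H1)–(H6).

(a) *Let $1\le r<\infty$ and $0<\alpha\le1$. If $\alpha r\ge1$, a multiplier set exists whenever the problem is calm of order $\alpha$ and $k_F\in L^r$ near one end-time. If $\alpha r<1$, some problem which is calm of order $\alpha$ and has $k_F\in L^r$ has no multiplier set, even a convexified one.*

(b) *For every unbounded $\kappa$ as above, some problem with $k_F(t)=\kappa(|t-\tau|)$ near both end-times has no multiplier set, even a convexified one.*

(c) *If one end-time is fixed, or $k_F$ is essentially bounded near one end-time, a multiplier set exists without any calmness assumption.*

*Proof of Theorem* 2.2(a) *and Corollary* 2.3. — We use Theorem 2.1 and Theorem 2.2(b), (c), which are proved below. In the situation of Corollary 2.3(c), $m_\tau(R)=0$ for large $R$, so (2.6) holds. This also covers Theorem 2.2(a) for bounded $\kappa$. For unbounded $\kappa$, choose $s_j\to0$ with $\kappa(s_j)w(s_j)\to0$, and put $R_j=\kappa(s_j)$. For large $j$ we have $m_\tau(R_j)\le2s_j$, while $w(8Ms_j)\le8Mw(s_j)$ by concavity. Hence (2.6) holds.

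If $k_F\in L^r$ near $\tau$, then $m_\tau(R)=o(R^{-r})$. Calmness of order $\alpha$ makes the expression in (2.6) equal to $o(R^{1-\alpha r})$, which tends to zero if $\alpha r\ge1$. If $\alpha r<1$, apply Theorem 2.2(c) with $w(s)=s^\alpha$ and $\kappa(s)=s^{-\beta}$, where $\alpha<\beta<1/r$. For Corollary 2.3(b), apply it with a concave modulus $w\ge\kappa^{-1/2}$. Such a modulus exists because $\kappa^{-1/2}$ is bounded and tends to zero at $0$. ////

Calmness of order 1 does not compensate in the same way for unbounded velocities. Take $\kappa$ unbounded, and minimize $b$ subject to $a=0$, $x(0)=0$, $\dot x=\kappa(\min\{1,|t-1|\})$ and $x(b)=\int_0^1\kappa$. Here $\bar b=1$, $k_F=0$ and $\Delta(s)=O(s)$. The adjoint is constant and $h_1=\lambda$. The Hamiltonian has no finite essential value at $t=1$ unless $p=0$, and then $\lambda=0$.

We leave two questions open. One is whether convexified multiplier sets always exist in $\mathcal P(\kappa,w)$ when $0<\liminf\kappa w<\infty$. The other is whether (2.6) can be omitted when $S$ is convex.

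## III. A PROBLEM WITHOUT MULTIPLIERS

This section proves Theorem 2.2(b) and (c). Assume that $\liminf\kappa w>0$. Then $\kappa$ is unbounded, and $A_0=\inf_{(0,1]}\kappa w$ is positive.

### The Dynamics

The state consists of two clocks $x_1,x_2$ and a constant $x_3$ which is to be maximized. When $x_3\ne0$, each clock stops briefly near one of the end-times.

Take $[\bar a,\bar b]=[-1,1]$, $\omega=1/2$ and $g\equiv-1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-3,3)$. Put $k_F(t)=\kappa\big(\big||t|-1\big|\big)$ for $|t|\ne1$ and $k_F(\pm1)=1$, and define

$$F(t,x)=\begin{cases}\{(\chi(k_F(t)x_3),\,0,\,0)\},&t<0,\\[2pt] \{(0,\,\chi(k_F(t)x_3),\,0)\},&t\ge0.\end{cases}$$

Then (H2)–(H5) hold. The reference arc is $\bar x(t)=(1+\min\{t,0\},\max\{t,0\},0)$.

Let

$$Y_c(s)=\int_0^s\chi(c\,\kappa(|t|))\,dt,\qquad W(c)=Y_c(1).$$

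We have $W(0)=1$ and $|W'(c)|\le\int_{\{|c|\kappa\ge1\}}\kappa$. Thus $W$ is Lipschitz, and $W'(c)\to0$ as $c\to0$.

For $e=(a,\xi,b,\eta)\in\mathbb R\times\mathbb R^3\times\mathbb R\times\mathbb R^3$, put $l(e)=-\eta_3$ and

$$u(e)=(a+1,\ b-1),\qquad y(e)=\big(W(\eta_3)-\eta_1+\xi_1,\ \ \eta_2-\xi_2-W(\eta_3)\big).$$

Let $e$ be the endpoint vector of a process with $x_3\equiv c$, and write $u=u(e)$. Integration gives $\eta_1-\xi_1=W(c)-Y_c(u_1)$ and $\eta_2-\xi_2=W(c)+Y_c(u_2)$. Therefore

$$y(e)=(Y_c(u_1),Y_c(u_2)),\qquad \langle y(e),u\rangle\ge0. \tag{3.1}$$

### The Endpoint Set

For $c>0$ let $\sigma(c)=\operatorname{meas}\{s\in(0,1]:\kappa(s)\ge3/c\}$. This function is positive and nondecreasing, and

$$Y_c(s)=0\quad\text{for }|s|<\sigma(c). \tag{3.2}$$

Since $\sigma(c)/c\le\frac13\int_0^{\sigma(c)}\kappa$, the ratio $\sigma(c)/c$ is bounded and tends to zero with $c$.

LEMMA 3.1. — *There are nondecreasing Lipschitz functions $\rho,\nu$ on $\mathbb R$, vanishing on $(-\infty,0]$, with the following properties.*

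(a) *$0<\nu(c)\le\rho(c)<\sigma(c)$ for $c>0$.*

(b) *The Lipschitz ranks of $\rho$ and $\nu$ on $[-c,c]$ tend to zero as $c\downarrow0$.*

(c) *For some constant $C$, $c\le C\,w(\nu(c))$ for all small $c>0$.*

(d) *If $\kappa w\to\infty$, then $\nu(c)/\rho(c)\to0$ as $c\downarrow0$.*

*Proof.* — Let $A(c)$ be the infimum of $\kappa w$ over $(0,\min\{1,2\sigma(c)\}]$, and put $\vartheta=\min\{1,1/A\}$. Then $\vartheta$ is positive and nondecreasing, and it tends to zero with $c$ if $\kappa w\to\infty$. For $c>0$ define

$$\rho(c)=\int_{c/2}^c\sigma(s)\frac{ds}s,\qquad \nu(c)=\int_{c/2}^c\vartheta(s)\sigma(s)\frac{ds}s .$$

Both derivatives lie in $[0,\sigma(c)/c]$ a.e. Also $\rho(c)\le\sigma(c)\log2$ and $\nu(c)\le\vartheta(c)\rho(c)$. This proves everything except (c).

For small $c$ we have $\kappa(2\sigma(c))<3/c$, so $2w(\sigma(c))\ge w(2\sigma(c))\ge A(c)c/3$. By concavity,

$$w(\vartheta(c)\sigma(c))\ge\vartheta(c)A(c)\,c/6\ge\min\{A_0,1\}\,c/6 .$$

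Since $\nu(c)\ge\frac12\vartheta(c/2)\sigma(c/2)$, we obtain $w(\nu(c))\ge\min\{A_0,1\}\,c/24$. ////

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Phi(z)$ be the unit circle for $|z|\le1/2$, and let

$$\Phi(z)=\big\{-\exp(i\phi)\,z/|z|\ :\ |\phi|\le2\pi(1-\min\{1,|z|\})\big\}\qquad\text{for }|z|\ge1/2 .$$

Thus the circle opens and shrinks to the point $-z/|z|$ as $|z|$ grows from $1/2$ to $1$. The map $z/|z|$ has rank 2 on $\{|z|\ge1/2\}$, so $\Phi$ is Lipschitz of rank $2+2\pi<10$ for the Hausdorff distance $d_H$. Define

$$\Phi_c(u)=\frac{\nu(c)}{20}\,\Phi\Big(\frac u{\rho(c)}\Big)\quad(c>0),\qquad \Phi_c(u)=\{0\}\quad(c\le0).$$

With $\nu/\rho$ read as zero for $c\le0$, we have

$$d_H(\Phi_c(u),\Phi_c(u'))\le\frac{\nu(c)}{2\rho(c)}\,|u-u'|, \tag{3.3}$$

$$d_H(\Phi_c(u),\Phi_{c'}(u))\le\nu(c')-\nu(c)+\rho(c')-\rho(c)\qquad(c<c'). \tag{3.4}$$

The first estimate is immediate, as is the second when $c\le0$. When $c>0$, the numbers $\min\{1,|u|/\rho(c)\}$ and $\min\{1,|u|/\rho(c')\}$ differ by at most $1-\rho(c)/\rho(c')$. The left side of (3.4) is therefore at most

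$$\tfrac1{20}\Big[\nu(c')-\nu(c)+2\pi\nu(c)\big(1-\rho(c)/\rho(c')\big)\Big],$$

and (3.4) follows from $\nu(c)\le\rho(c')$.

The endpoint set is

$$S=\{\,e:\ \xi_1=\xi_2=0,\ \ y(e)\in\Phi_{\eta_3}(u(e))\,\}.$$

It is closed, by (3.3) and (3.4), and it contains $\bar e$.

LEMMA 3.2. — *The process $\bar\pi$ solves this problem, and $\Delta(s)=O(w(s))$.*

*Proof.* — The function $D(e)=\operatorname{dist}(y(e),\Phi_{\eta_3}(u(e)))$ vanishes on $S$ and is Lipschitz, say of rank $L$. We claim that every process $\pi$ with $x_3\equiv c>0$ satisfies

$$D(e(\pi))\ge\nu(c)/20. \tag{3.5}$$

If $|u|<\rho(c)$, then $y=0$ by (3.1) and (3.2), whereas $\Phi_c(u)$ lies on the circle of radius $\nu(c)/20$. If $|u|\ge\rho(c)$, the only point of $\Phi_c(u)$ is $-\frac{\nu(c)}{20}\frac u{|u|}$, whereas $\langle y,u\rangle\ge0$. This proves (3.5).

In particular no process with $c>0$ meets the endpoint constraint, so $\bar\pi$ is optimal. If $c>0$ and $d_S(e(\pi))\le s$, then (3.5) gives $\nu(c)\le20Ls$. For small $s$ this forces $c$ to be small. Lemma 3.1(c) then bounds the saving $c$ by $Cw(20Ls)=O(w(s))$. ////

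Thus the problem belongs to $\mathcal P(\kappa,w)$. We label the components of a normal vector $\zeta$ by the coordinates of $e$.

LEMMA 3.3. — *Every $\zeta\in N_S(\bar e)$ satisfies*

$$\zeta_{\xi_3}=\zeta_{\eta_3}=0,\qquad |(\zeta_a,\zeta_b)|\le\tfrac12\,|(\zeta_{\eta_1},\zeta_{\eta_2})|. \tag{3.6}$$

*If $\kappa w\to\infty$, then* (3.6) *holds on the closed convex hull of $N_S(\bar e)$.*

*Proof.* — Fix $\varepsilon>0$. Let $e\in S$ be sufficiently near $\bar e$, and write $c=\eta_3$. Each of the following small moves can be made from $e$ within $S$.

- The coordinate $\xi_3$ can be changed freely.
- By (3.3), $(a,b)$ can be changed by any vector $v$, with an adjustment of $(\eta_1,\eta_2)$ of size at most $\frac{\nu(c)}{2\rho(c)}|v|$.
- By (3.4), Lemma 3.1(b) and the estimate for $W'$, $\eta_3$ can be changed by any small number $s$, with an adjustment of $(\eta_1,\eta_2)$ of size at most $\varepsilon|s|$.

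Inserting these moves in the proximal normal inequality, we find that a proximal normal $\zeta$ at $e$ obeys

$$\zeta_{\xi_3}=0,\qquad |(\zeta_a,\zeta_b)|\le\frac{\nu(c)}{2\rho(c)}|(\zeta_{\eta_1},\zeta_{\eta_2})|,\qquad|\zeta_{\eta_3}|\le\varepsilon\,|(\zeta_{\eta_1},\zeta_{\eta_2})| .$$

Passing to the limit gives (3.6). If $\kappa w\to\infty$, Lemma 3.1(d) places $N_S(\bar e)$ in the subspace $\zeta_a=\zeta_b=\zeta_{\xi_3}=\zeta_{\eta_3}=0$, on which (3.6) holds. ////

*Proof of Theorem* 2.2(b) *and* (c). — Suppose that there is a multiplier set, or a convexified one in case (c). Since $g\equiv-1$, we have $\mu=0$. For each $t$, $F(t,\cdot)$ is constant near $\bar x(t)$, so either form of the adjoint inclusion makes $p$ constant. For $t$ near $\bar a$ we have $H(t,\bar x(\bar a),p)=p_1$, and for $t$ near $\bar b$ we have $H(t,\bar x(\bar b),p)=p_2$. Hence $h_0=p_1$ and $h_1=p_2$.

By transversality and Lemma 3.3, the vector

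$$\zeta=\big(-p_1,\ p,\ p_2,\ -p+(0,0,\lambda)\big)$$

satisfies (3.6). The equalities give $p_3=\lambda=0$. The inequality reads $|(p_1,p_2)|\le\frac12|(p_1,p_2)|$. So $p=0$, which contradicts nontriviality. ////

The frozen Hamiltonians in this example are constant near the end-times, so a different notion of limiting value for them would not help. The example is also a sweeping process with moving set $10B$, whose boundary is never reached by arcs near $\bar x$. The hypotheses of [2, Thm. 2.1] then hold, and its conclusions imply the relations just shown to be inconsistent.

## IV. FREEZING THE DYNAMICS

In this section and the next we assume the hypotheses of Theorem 2.1. We may suppose that $k_F\ge1$. Only triples which give each fixed end-time its prescribed value will be considered. The distance between triples is

$$d(\pi,\pi')=|e(\pi)-e(\pi')|+\int_{\mathbb R}|\dot x-\dot x'|\,dt ,$$

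which dominates $\|x-x'\|_\infty$.

Choose $\omega_0\in(0,\min\{1,\omega\})$ so that $g(t,x)<0$ whenever $t$ is within $\omega_0$ of a free end-time and $|x-\bar x(t)|\le\omega_0$. Let $J_0$ consist of the points of $J\cap[\bar a,\bar b]$ at distance at least $\omega_0$ from every free end-time. Put

$$z(\pi)=\max\Big\{0,\ \sup_{t\in J_0}g(t,x(t))\Big\},\qquad \Sigma=\{(e,v):e\in S,\ v\ge l(e)\},$$

$$\Psi_c(\pi)=\Big(d_\Sigma\big(e(\pi),\,l(\bar e)-c\big)^2+z(\pi)^2\Big)^{1/2}\qquad(c>0).$$

Then $\Psi_c(\bar\pi)\le c$. If $d(\pi,\bar\pi)\le\omega_0$ and $\Psi_c(\pi)=0$, then $\pi$ obeys the state and endpoint constraints and costs at most $l(\bar e)-c$.

LEMMA 4.1. — *For each $\varepsilon\in(0,\omega_0)$ there exist $\delta,c\in(0,\varepsilon)$, a multifunction $G$, and a $G$-process $\pi^*=(a^*,b^*,x^*)$ with the following properties.*

(a) *$G$ obeys* (H3)–(H5) *with the same $\varphi_F$ and $k_F$, and $G(t,\cdot)=F(t,\cdot)$ unless $t$ is within $\delta$ of a free end-time.*

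(b) *$d(\pi^*,\bar\pi)<\delta$ and $\Psi_c(\pi^*)>0$. Moreover $\pi^*$ minimizes $\Psi_c+\varepsilon d(\cdot,\pi^*)$ over the $G$-processes within distance $\delta$ of $\bar\pi$.*

(c) *If $\tau$ is a free end-time and $\tau^*$ is the corresponding end-time of $\pi^*$, then $d_H(G(t,x),F(t,\bar x(\tau)))\le\varepsilon$ for $(t,x)$ near $(\tau^*,x^*(\tau^*))$.*

*Proof.* — If both end-times are fixed, take $G=F$, $\delta=\varepsilon/2$ and $c=\varepsilon\delta/4$, and apply Ekeland's principle at $\bar\pi$. The optimality of $\bar\pi$ gives $\Psi_c(\pi^*)>0$.

Otherwise, since (2.6) always holds at a fixed end-time, we may assume that it holds at $\bar a$ and that $\bar b$ is free. The remaining case is the mirror image of this one.

For large $R$ put

$$\delta=\varepsilon/R,\qquad c=\varepsilon\delta/4,\qquad m=m_{\bar a}(R),\qquad I_1=[\bar b-\delta,\bar b+\delta].$$

Let $I_0=[\bar a-\delta,\bar a+\delta]$ if $\bar a$ is free, and $I_0=\varnothing$ if it is fixed. We have $Rc=\varepsilon^2/4$, and $Rm\to0$ because $k_F$ is integrable. By (2.6) we can therefore fix $R>1$ so that

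$$10M\delta<\omega_0,\qquad M\int_{I_0\cup I_1}k_F\le\frac\varepsilon{100},\qquad \Delta(4Mm)+4MK_l\,m<c. \tag{4.1}$$

Write $\Psi=\Psi_c$ and $E=\{t\in I_0:k_F(t)>R\}$. Then $\operatorname{meas}E\le m$, and also $\operatorname{meas}E\le\delta/(100M)$. For $s\in I_1$ define

$$F_s(t,x)=\begin{cases}F(t,\bar x(\bar a)),&t\in E,\\ F(t,\bar x(\bar b)),&s<t\le\bar b+\delta,\\ F(t,x)&\text{otherwise.}\end{cases}$$

Let $X_s$ be the complete metric space of $F_s$-processes $\pi$ with $d(\pi,\bar\pi)\le\delta$. Their arcs satisfy $|x(t)-\bar x(\bar b)|\le2M\delta$ on $I_1$.

We shall repeatedly *repair* a triple $\pi$ within distance $\delta$ of $\bar\pi$ whose defect, for $F$ or for some $F_s$, is at most $\varrho\le\delta$ and arises only on $I_0\cup I_1$. This means applying Lemma 1.1 on $I_0\cap[a,b]$ and $I_1\cap[a,b]$, starting from their inner ends. The result is a process $\pi'$ for that multifunction, with the same end-times and the same values on $J_0$, such that

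$$|e(\pi')-e(\pi)|\le2\varrho,\qquad d(\pi',\pi)\le4\varrho,\qquad \Psi(\pi')\le\Psi(\pi)+2\varrho. \tag{4.2}$$

Suppose now that the lemma fails for this $\varepsilon$.

*Step 1: correction.* We claim that if $\pi=(a,b,x)\in X_s$ and

$$\Psi(\pi)/\varepsilon<\min\{\delta-d(\pi,\bar\pi),\ b-s\}, \tag{4.3}$$

then some $\pi'\in X_s$ has $\Psi(\pi')=0$, $b'>s$ and $d(\pi',\pi)\le\Psi(\pi)/\varepsilon$.

Indeed, Ekeland's principle gives $\pi'$ within this distance of $\pi$ which minimizes $\Psi+\varepsilon d(\cdot,\pi')$ on $X_s$. By (4.3), $d(\pi',\bar\pi)<\delta$ and $s<b'<\bar b+\delta$. The pair $(F_s,\pi')$ has property (a). It has property (c) at the right end because $F_s$ is frozen there. It has (c) at a free left end because, for each $t\in I_0$, either $F_s$ is frozen or $k_F(t)\delta\le R\delta=\varepsilon$. If $\Psi(\pi')$ were positive, (b) would hold as well. Hence $\Psi(\pi')=0$.

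*Step 2: a saving for the frozen dynamics.* Put $s_0=\bar b-\delta$. The defect of $\bar\pi$ for $F_{s_0}$ is at most $M\delta\int_{I_0\cup I_1}k_F\le\varepsilon\delta/100$. Its repair lies within $\delta/25$ of $\bar\pi$ and has $\Psi\le0.27\,\varepsilon\delta$, so (4.3) holds. Step 1 gives $\pi_0\in X_{s_0}$ with

$$\Psi(\pi_0)=0,\qquad b_0>s_0,\qquad d(\pi_0,\bar\pi)<\delta/3 .$$

*Step 3: restoring the right end.* We now increase $s$ until it reaches the terminal time, keeping $\Psi=0$. Let

$$\beta(s)=\frac{12M\delta}\varepsilon\int_{s_0}^sk_F,\qquad Z=\{(s,\pi):s\in I_1,\ \pi\in X_s,\ \Psi(\pi)=0,\ b\ge s\}.$$

The function $\beta$ is continuous and strictly increasing, and $\beta\le\delta/8$ by (4.1). Give $Z$ the metric $\max\{|\beta(s)-\beta(s')|,\,d(\pi,\pi')\}$. It is complete. Indeed, a Cauchy sequence $(s_j,\pi_j)$ converges to some $(s,\pi)$, and a subsequence of the velocities converges a.e. For each $t\ne s$ we have $F_{s_j}(t,\cdot)=F_s(t,\cdot)$ eventually, so $\pi\in X_s$.

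Apply Ekeland's principle, with constant 1, to $-\beta(s)$ at $(s_0,\pi_0)$. We obtain $(s_1,\pi_1)\in Z$ such that $d(\pi_1,\pi_0)\le\beta(s_1)$ and

$$d(\pi,\pi_1)>\beta(s)-\beta(s_1)\quad\text{whenever }(s,\pi)\in Z\text{ and }s>s_1. \tag{4.4}$$

In particular $d(\pi_1,\bar\pi)<\delta/2$.

Suppose that $b_1>s_1$, and take $s\in(s_1,b_1)$. The defect of $\pi_1$ for $F_s$ is at most $\varrho=2M\delta\int_{s_1}^sk_F$. When $s$ is close to $s_1$, (4.2) shows that the repaired process satisfies (4.3). Step 1 then gives $(s,\pi)\in Z$ with

$$d(\pi,\pi_1)\le4\varrho+2\varrho/\varepsilon\le6\varrho/\varepsilon=\beta(s)-\beta(s_1),$$

contrary to (4.4). Hence $b_1=s_1$.

*Step 4: restoring the left end.* The arc of $\pi_1$ now obeys the original inclusion except on $E$. Its defect for $F$ is at most $2M\operatorname{meas}E\le\min\{2Mm,\delta/50\}$. Repairing it gives a viable $F$-process $\pi$ with

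$$d_S(e(\pi))\le4Mm,\qquad l(e(\pi))\le l(\bar e)-c+4MK_l\,m .$$

Thus $\Delta(4Mm)\ge c-4MK_l\,m$, which contradicts (4.1). ////

## V. PROOF OF THEOREM 2.1

We need the following fixed-time theorem of Vinter and Zheng [12], [11, Thm. 10.3.1].

PROPOSITION 5.1. — *Consider the minimization of a locally Lipschitz function $l_0(x(a),x(b))$ on a given interval $[a,b]$, without endpoint constraints, subject to $\dot x\in F(t,x)$ and to $g(t,x(t))\le0$ on $J$. Assume* (H2), (H3) *and* (H5). *Then any $W^{1,1}$-local minimizer $\bar x$ admits $(\lambda,p,\gamma,\mu)$ satisfying $\lambda+\|p\|_\infty+\|\mu\|>0$,* (2.1), (2.2), (2.5), *and $(p(a),-q(b))\in\lambda\,\partial l_0(\bar x(a),\bar x(b))$.*

The cited statement imposes an upper semicontinuous constraint at all times. A closed set $J$ is accommodated by subtracting a large constant from $g$ for $t\notin J$.

Apply Lemma 4.1 along a sequence $\varepsilon_i\to0$, obtaining $c_i$, $G_i$ and $\pi_i=(a_i,b_i,x_i)$. Write $e_i=e(\pi_i)$ and $z_i=z(\pi_i)$. Let $Q_i$ be a point of $\Sigma$ nearest to $(e_i,l(\bar e)-c_i)$, and define

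$$\psi_i(e,z)=\Big(\big|(e,l(\bar e)-c_i)-Q_i\big|^2+\max\{0,z\}^2\Big)^{1/2}.$$

Since $\psi_i(e_i,z_i)=\Psi_{c_i}(\pi_i)>0$, this function is $C^1$ near $(e_i,z_i)$. Its gradient there is $(\xi_i,\zeta_i)$, where

$$(\xi_i,-\lambda_i,\zeta_i)=\big((e_i,l(\bar e)-c_i)-Q_i,\ z_i\big)\big/\Psi_{c_i}(\pi_i).$$

Along a subsequence these unit vectors converge to a unit vector $(\xi,-\lambda,\zeta)$. Each $(\xi_i,-\lambda_i)$ is a proximal normal to $\Sigma$ at $Q_i$, and $Q_i\to(\bar e,l(\bar e))$. So $(\xi,-\lambda)\in N_\Sigma(\bar e,l(\bar e))$, and the sum rule gives

$$\lambda\ge0,\qquad \xi\in\lambda\,\partial l(\bar e)+N_S(\bar e). \tag{5.1}$$

Write $\xi_i=(-h_{0i},u_i,h_{1i},-v_i)$, and let $h_0,h_1$ be the limits of $h_{0i},h_{1i}$.

If $g(t,x(t))\le z$ on $J_0$, then $\psi_i(e(\pi),z)\ge\Psi_{c_i}(\pi)$. By Lemma 4.1(b), the pair $(\pi_i,z_i)$ therefore locally minimizes

$$\psi_i(e(\pi),z)+\varepsilon_i\,d(\pi,\pi_i) \tag{5.2}$$

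over $G_i$-processes $\pi$ and numbers $z$ subject to this constraint.

### Variations of the Arc

Hold the interval $[a_i,b_i]$ fixed. Then (5.2) is the cost of a problem in the state $(x,y,z)$, with velocity set

$$\{(v,\ |v-\dot x_i(t)|,\ 0):v\in G_i(t,x)\}$$

and state constraint $g(t,x)-z\le0$ on $J_0$. The cost takes the form

$$\psi_i(e,z(b_i))+\varepsilon_i|e-e_i|+\varepsilon_i\big(y(b_i)-y(a_i)\big).$$

Apply Proposition 5.1, and call the cost multiplier $\lambda^0$. The adjoint arcs for $y$ and $z$ are constant. Transversality shows that they equal $-\lambda^0\varepsilon_i$ and $0$, and that the measure $\mu_i$ has mass $\lambda^0\zeta_i$.

Consider a proximal normal to the graph of the enlarged velocity map, with components $\eta,q,q^y$ along $x,\dot x,\dot y$. At its base point, $(x,v)$ locally minimizes

$$-\langle\eta,x\rangle-\langle q,v\rangle-q^y|v-\dot x_i(t)|$$

over $\operatorname{Gr}G_i(t,\cdot)$, up to a quadratic term. The sum rule gives $(\eta,q)\in N_{\operatorname{Gr}G_i(t,\cdot)}(x,v)+\{0\}\times|q^y|B$, and this passes to limiting normals. Recall also that every $(\eta,q)\in N_{\operatorname{Gr}G_i(t,\cdot)}$ obeys $|\eta|\le k_F(t)|q|$.

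Let $p_i,q_i,\gamma_i$ be the $x$-components of the multipliers. If $\lambda^0=0$, then $\mu_i=0$, $p_i(a_i)=0$ and $|\dot p_i|\le k_F|p_i|$, so all the multipliers vanish. We may thus take $\lambda^0=1$. For almost every $t$ we obtain

$$\dot p_i\in\operatorname{co}\{\eta:(\eta,q_i)\in N_{\operatorname{Gr}G_i(t,\cdot)}(x_i,\dot x_i)+\{0\}\times\varepsilon_iB\}, \tag{5.3}$$

$$\langle q_i,v-\dot x_i\rangle\le\varepsilon_i|v-\dot x_i|\qquad\forall\,v\in G_i(t,x_i), \tag{5.4}$$

and in addition

$$|p_i(a_i)-u_i|\le\varepsilon_i,\qquad|q_i(b_i)-v_i|\le\varepsilon_i,\qquad\|\mu_i\|=\zeta_i. \tag{5.5}$$

The measure $\mu_i$ is carried by $J_0$, and $\gamma_i(t)\in\partial_x^+g(t,x_i(t))$ $\mu_i$-a.e. To see the last point, note that $\mu_i=0$ if $z_i=0$. If $z_i>0$, then $g-z>0$ implies $g>0$ for $z$ near $z_i$.

### Passage to the Limit

We pass to subsequences without relabelling. Since $d(\pi_i,\bar\pi)\to0$, we have $x_i\to\bar x$ uniformly and $\dot x_i\to\dot{\bar x}$ a.e. From (5.3), $|\dot p_i|\le k_F(|p_i|+K_g+1)$. By (5.5) and Gronwall's inequality, the $\dot p_i$ are dominated by a multiple of $k_F$. Hence $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$, for some arc $p$.

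The images of $\mu_i$ under $t\mapsto(t,\gamma_i(t))$ converge weak* on the compact set $J_0\times K_gB$. Because $\partial_x^+g$ has closed graph, the limit is supported on the graph of $t\mapsto\partial_x^+g(t,\bar x(t))$. Let $\mu$ be its first marginal, and let $\gamma(t)$ be the barycentre of its conditional measure at $t$. Since $\partial^+_xg$ has convex values, (2.5) holds.

Moreover $\|\mu\|=\zeta$, $q_i(b_i)\to q(\bar b)$, and $q_i(t)\to q(t)$ at each $t\in(\bar a,\bar b)$ which is not an atom of $\mu$. By (5.5), $\xi=(-h_0,p(\bar a),h_1,-q(\bar b))$. Thus (5.1) is (2.3).

For each $t\in(\bar a,\bar b)$ we have $G_i(t,\cdot)=F(t,\cdot)$ when $i$ is large. So (5.4) yields (2.2). For almost every $t$, the sets under the convex hull in (5.3) are bounded uniformly in $i$. All their cluster points lie in the corresponding compact set in (2.1), because the limiting normal cone has closed graph. Mazur's lemma now gives (2.1).

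### Variations of the End-Times

Suppose that $\bar b$ is free. Prolong or truncate $x_i$ to a $G_i$-trajectory ending at $b_i+\theta$, where $\theta$ is small. The new process $\pi$ has $z(\pi)=z_i$ and $d(\pi,\pi_i)\le3M|\theta|$. Minimality in (5.2) gives

$$h_{1i}\theta-\int_{b_i}^{b_i+\theta}\langle v_i,\dot x\rangle\,dt\ \ge\ -3M\varepsilon_i|\theta|-o(\theta),$$

where $\dot x$ is the velocity on the piece added or removed.

If $\theta<0$, Lemma 4.1(c) and $|v_i|\le1$ give $\langle v_i,\dot x\rangle\le H(t,\bar x(\bar b),v_i)+\varepsilon_i$ on that piece. If $\theta>0$, choose a measurable selection $f(t)\in F(t,\bar x(\bar b))$ maximizing $\langle v_i,\cdot\rangle$. The arc $x_i(b_i)+\int_{b_i}^tf$ has defect at most $\varepsilon_i\theta$ for $G_i$, so Lemma 1.1 provides a prolongation with $\int|\dot x-f|\le2\varepsilon_i\theta$. For either sign of $\theta$, then,

$$h_{1i}\theta-\int_{b_i}^{b_i+\theta}H(t,\bar x(\bar b),v_i)\,dt\ \ge\ -5M\varepsilon_i|\theta|-o(\theta).$$

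Replacing $h_{1i},v_i$ by $h_1,q(\bar b)$ changes the left side by at most $(|h_{1i}-h_1|+M|v_i-q(\bar b)|)\,|\theta|$. Lemma 1.2, applied to $\Lambda(t)=-\int_{\bar b}^tH(s,\bar x(\bar b),q(\bar b))\,ds$ and $h=-h_1$, gives the second inclusion in (2.4).

If $\bar a$ is free, the same variations at the left end give

$$-h_{0i}\theta+\int_{a_i}^{a_i+\theta}H(t,\bar x(\bar a),u_i)\,dt\ \ge\ -5M\varepsilon_i|\theta|-o(\theta),$$

and Lemma 1.2 gives the first inclusion in (2.4). At a fixed end-time, the corresponding component of $\xi_i$ is zero, since $e_i$ and $Q_i$ agree in that coordinate.

Suppose that $\lambda$, $p$ and $\mu$ all vanished. Then $h_0=h_1=0$, by (2.4) at a free end-time and by the last observation at a fixed one. This would make the unit vector $(\xi,-\lambda,\zeta)$ zero. Hence $\lambda+\|p\|_\infty+\|\mu\|>0$.

Finally, at a fixed end-time we replace $h_0$ or $h_1$ by any element of the nonempty set in (2.4). This preserves (2.3), because $N_S(\bar e)$ is invariant under translation along that time axis. All of (2.1)–(2.5) now hold, and Theorem 2.1 is proved. ////

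## REFERENCES

[1] J.-P. AUBIN and A. CELLINA, *Differential Inclusions*, Springer, Berlin, 1984.

[2] P. BETTIOL, P. BRUNEAU and J. ROUOT, Necessary Conditions for Free End-Time Sweeping Process Problems, arXiv:2610.09750, version dated October 8, 2026.

[3] P. BETTIOL and R. B. VINTER, *Principles of Dynamic Optimization*, Springer, Cham, 2024.

[4] A. BOCCIA and R. B. VINTER, Optimal Control Problems with Time Delays (Preliminary Version), arXiv:1612.08393, 2016.

[5] A. BRESSAN, On the Intersection of a Clarke Cone with a Boltyanskii Cone, *SIAM J. Control Optim.*, Vol. **45**, 2007, pp. 2054-2064.

[6] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] F. H. CLARKE and R. B. VINTER, Optimal Multiprocesses, *SIAM J. Control Optim.*, Vol. **27**, 1989, pp. 1072-1091.

[8] I. EKELAND, On the Variational Principle, *J. Math. Anal. Appl.*, Vol. **47**, 1974, pp. 324-353.

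[9] P. D. LOEWEN, F. H. CLARKE and R. B. VINTER, Differential Inclusions with Free Time, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. **5**, 1988, pp. 573-593.

[10] H. J. SUSSMANN, On the Validity of the Transversality Condition for Different Concepts of Tangent Cone to a Set, *Proc. 45th IEEE Conference on Decision and Control*, 2006.

[11] R. B. VINTER, *Optimal Control*, Birkhäuser, Boston, 2000.

[12] R. B. VINTER and H. ZHENG, Necessary Conditions for Optimal Control Problems with State Constraints, *Trans. Amer. Math. Soc.*, Vol. **350**, 1998, pp. 1181-1204.

[13] R. B. VINTER and H. ZHENG, Necessary Conditions for Free End-Time, Measurably Time Dependent Optimal Control Problems with State Constraints, *Set-Valued Anal.*, Vol. **8**, 2000, pp. 11-29.
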